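# Short Proofs of Two Theorems on Rényi Divergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Van Erven and Harremoës extended two basic facts about Kullback-Leibler divergence to Rényi divergence: the Pythagorean inequality, and the equality of channel capacity and minimax redundancy for arbitrary input sets. Their proof of the first differentiates the divergence along a curve of normalized mixtures. Their proof of the second rests on Sion's minimax theorem.

We give elementary proofs of both theorems under the original hypotheses. The first follows from a product identity for Hellinger integrals and one monotone limit, without differentiation. The second follows by induction on a finite sum, for all orders in $[0,\infty]$ at once, without a minimax theorem or a compactness argument.

## I. Introduction

Two optimization problems recur throughout information theory. One asks for the member of a set of distributions that is closest to a given distribution, and the other for a single distribution that is close to every member of the set. For Kullback-Leibler divergence, the first leads to the Pythagorean inequality of Csiszár [1] and Topsøe [2], and the second to channel capacity. Van Erven and Harremoës [3] treat both problems for Rényi divergence. Their paper does not label a single theorem as the main one, but its abstract singles out these two results, so we prove both.

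### A. The Two Theorems

The *Pythagorean inequality* [3, Theorem 14] concerns a minimizer $P^*$ of $D_\alpha(\cdot\|Q)$ over an $\alpha$-convex set $\mathcal P$. It says that
$$
D_\alpha(P\|Q)\ge D_\alpha(P\|P^*)+D_\alpha(P^*\|Q)\qquad\text{for all }P\in\mathcal P, \tag{1}
$$
for any $\alpha\in(0,\infty)$ and any sample space.

The *capacity theorem* [3, Theorem 34] concerns an arbitrary family of distributions $P_\theta$ on a finite sample space. It says that, for any $\alpha\in[0,\infty]$,
$$
\sup_\pi\inf_Q\int D_\alpha(P_\theta\|Q)\,\mathrm d\pi(\theta)=\inf_Q\sup_\theta D_\alpha(P_\theta\|Q). \tag{2}
$$

Our proofs start from the standard formulas for $D_\alpha$. Beyond basic properties of integrals and concave functions, they use only the monotone convergence theorem. Earlier proofs, and the ideas we borrow, are discussed next to each theorem.

### B. Outline

Section II gives the definition and two of its immediate consequences. Section III proves (1) and Section IV proves (2). These two sections can be read independently.

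## II. Definition of Rényi Divergence

Distributions on a measurable space $(\mathcal X,\mathcal F)$ are written in upper case, and their densities with respect to a $\sigma$-finite measure $\mu$ in lower case. In Section III each argument involves three distributions and their mixtures, so a common $\mu$ exists. In Section IV, $\mu$ is counting measure.

It is convenient not to normalize the second argument of the divergence.

**Definition 1.** For a distribution $P$ and a $\mu$-integrable function $g\ge0$, let
$$
D_\alpha(P\|g)=
\begin{cases}
\dfrac1{\alpha-1}\ln\displaystyle\int (g/p)^{1-\alpha}\,\mathrm dP & \text{for }\alpha\in[0,\infty),\ \alpha\ne1,\\[2ex]
-\displaystyle\int\ln(g/p)\,\mathrm dP & \text{for }\alpha=1,\\[2ex]
-\ln\operatorname{ess\,inf}_P\,(g/p) & \text{for }\alpha=\infty,
\end{cases}
$$
where $\ln0=-\infty$ and negative powers of $0$ are $\infty$. The *Rényi divergence* $D_\alpha(P\|Q)$ is $D_\alpha(P\|q)$.

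These are the usual closed forms, and they agree with those in [3]. In particular, $D_1$ is Kullback-Leibler divergence and $D_0(P\|Q)=-\ln Q(p>0)$. For every order and every constant $c>0$, the formulas show that
$$
g\ge ch\quad\Longrightarrow\quad D_\alpha(P\|g)\le D_\alpha(P\|h)-\ln c, \tag{3}
$$
with equality if $g=ch$.

For finite $\alpha$, put $\varphi(y)=(y^{1-\alpha}-1)/(1-\alpha)$, or $\varphi(y)=\ln y$ if $\alpha=1$. The function $\varphi\colon[0,\infty)\to[-\infty,\infty)$ is continuous, strictly increasing and concave, with $\varphi(1)=0$ and $\varphi(y)\le y-1$. The last bound shows that the integrals in Definition 1 are well defined, and the definition can be rewritten as
$$
\varphi\big(\mathrm e^{-D_\alpha(P\|g)}\big)=\int\varphi(g/p)\,\mathrm dP. \tag{4}
$$

**Lemma 1.** *Let $\alpha\in[0,\infty)$.*

*(i) $D_\alpha(P\|Q)\ge0$ for all distributions $P$ and $Q$.*

*(ii) If integrable functions $g_1\ge g_2\ge\cdots\ge0$ converge pointwise to $g$, then $D_\alpha(P\|g_j)\to D_\alpha(P\|g)$.*

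*Proof:* For $g=q$, the right-hand side of (4) is at most $\int(q/p-1)\,\mathrm dP\le0=\varphi(1)$, which gives (i).

For (ii), the functions $\varphi(g_j/p)$ decrease to $\varphi(g/p)$ and lie below the $P$-integrable function $g_1/p$. Apply monotone convergence in (4), and then the continuous inverse of $\varphi$. ∎

## III. The Pythagorean Inequality

**Definition 2** ([3])**.** Let $\alpha\in(0,\infty)$. A set $\mathcal P$ of distributions is *$\alpha$-convex* if, for all $P_1,P_2\in\mathcal P$ and $\lambda\in(0,1)$, it contains the distribution with density proportional to
$$
\big((1-\lambda)p_1^\alpha+\lambda p_2^\alpha\big)^{1/\alpha}.
$$

This function lies between $(1-\lambda)^{1/\alpha}p_1$ and $p_1+p_2$, so it can always be normalized.

**Theorem 1** (Pythagorean Inequality)**.** *Let $\alpha\in(0,\infty)$ and let $Q$ be any distribution. If $P^*$ minimizes $D_\alpha(\cdot\|Q)$ over an $\alpha$-convex set $\mathcal P$, then (1) holds.*

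Van Erven and Harremoës quote the case $\alpha=1$. For the other orders they compute the derivative of the divergence along the mixtures of $P^*$ and $P$, which requires differentiating the normalizing constant under the integral sign. Kumar and Sason [4, Proposition 1] rely on the same derivative. Kumar and Sundaresan [5, Theorems 9 and 10] also use differentiation to prove a version for relative $\alpha$-entropy, which Karthik and Sundaresan [6] show to be equivalent.

We follow instead Topsøe's approach to $\alpha=1$ through the compensation identity [2]. Its replacement for $\alpha\ne1$ is the product identity (7) below. The linearity (6) behind it is that of Sibson's identity [7]. It also appears in [4, Lemma 1] and [5, Proposition 6], where the normalizing constant is replaced by a bound in order to prove that projections exist. Our observation is that keeping the exact constant gives the Pythagorean inequality by cancellation.

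**Lemma 2.** *Let $\alpha\in(0,\infty)$ and $t>0$, and let $P,P^*,Q$ be distributions with $D_\alpha(P\|Q)$ and $D_\alpha(P^*\|Q)$ finite. Let $M$ have density*
$$
m=\frac1Z\big((p^*)^\alpha+tp^\alpha\big)^{1/\alpha},
$$
*where $Z$ is the normalizing constant. If $D_\alpha(M\|Q)\ge D_\alpha(P^*\|Q)$, then*
$$
D_\alpha(P\|Q)\ge D_\alpha(P\|M)+D_\alpha(P^*\|Q). \tag{5}
$$

*Proof:* First let $\alpha\ne1$. For distributions $S$ and $V$, write
$$
H(S,V)=\int_{s>0}s^\alpha v^{1-\alpha}\,\mathrm d\mu=\mathrm e^{(\alpha-1)D_\alpha(S\|V)}
$$
for the Hellinger integral. It is linear in $s^\alpha$, so for every $V$
$$
H(P^*,V)+tH(P,V)=Z^\alpha H(M,V). \tag{6}
$$
The choice $V=M$ evaluates $Z^\alpha$, because $H(M,M)=1$. The choice $V=Q$ then gives
$$
H(P^*,Q)+tH(P,Q)=\big(H(P^*,M)+tH(P,M)\big)\,H(M,Q). \tag{7}
$$
If $\alpha>1$, then $H(P^*,M)\ge1$ by Lemma 1(i), and $H(M,Q)\ge H(P^*,Q)$ by hypothesis. The right-hand side of (7) is therefore at least $\big(1+tH(P,M)\big)H(P^*,Q)$. Subtracting the finite number $H(P^*,Q)$ and dividing by $t$ leaves
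$$
H(P,Q)\ge H(P,M)\,H(P^*,Q).
$$
If $\alpha<1$, each of these inequalities is reversed. The three numbers in the last display are positive and finite: two by assumption, and $H(P,M)$ because it is at most $Z^\alpha/t$ and $m>0$ wherever $p>0$. In both cases, applying $\frac1{\alpha-1}\ln$ yields (5).

Now let $\alpha=1$, where the argument is Topsøe's. We have $(1+t)m=p^*+tp$, and $P,P^*\ll Q$ by finiteness. Hence, $\mu$-almost everywhere,
$$
p^*\ln\frac{p^*}q+tp\ln\frac pq=p^*\ln\frac{p^*}m+tp\ln\frac pm+(1+t)\,m\ln\frac mq,
$$
where $s\ln(s/v)=0$ if $s=0$. Since $s\ln(s/v)\ge s-v$, we may integrate term by term:
$$
\begin{aligned}
D_1(P^*\|Q)+tD_1(P\|Q)&=D_1(P^*\|M)+tD_1(P\|M)+(1+t)D_1(M\|Q)\\
&\ge tD_1(P\|M)+(1+t)D_1(P^*\|Q).
\end{aligned}
$$
Subtract $D_1(P^*\|Q)$ and divide by $t$. ∎

*Proof of Theorem 1:* Let $P\in\mathcal P$. We may assume that $D_\alpha(P\|Q)$ is finite, and then so is $D_\alpha(P^*\|Q)$. For $t>0$, let $M_t$ be the normalization of
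$$
g_t=\big((p^*)^\alpha+tp^\alpha\big)^{1/\alpha}.
$$
Definition 2 with $\lambda=t/(1+t)$ shows that $M_t\in\mathcal P$, so Lemma 2 applies by minimality of $P^*$. As $g_t\ge p^*$, the normalizing constant is at least $1$, so $m_t\le g_t$. By (5) and (3),
$$
D_\alpha(P\|Q)\ge D_\alpha(P\|g_t)+D_\alpha(P^*\|Q).
$$
As $t\downarrow0$ we have $g_t\downarrow p^*$, and Lemma 1(ii) gives (1). ∎

## IV. Channel Capacity and Minimax Redundancy

Let $\{P_\theta\mid\theta\in\Theta\}$ be a non-empty family of distributions on a set $\mathcal X$ with $n<\infty$ elements. The set $\Theta$ may carry any $\sigma$-algebra that makes $\theta\mapsto P_\theta$ measurable. The *channel capacity* and the *minimax redundancy* are
$$
C_\alpha=\sup_\pi\inf_Q\int D_\alpha(P_\theta\|Q)\,\mathrm d\pi(\theta),
\qquad
R_\alpha=\inf_Q\sup_\theta D_\alpha(P_\theta\|Q),
$$
where $\pi$ ranges over distributions on $\Theta$ and $Q$ over distributions on $\mathcal X$.

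**Theorem 2** (Capacity Equals Redundancy)**.** *For every $\alpha\in[0,\infty]$ we have $C_\alpha=R_\alpha$. Moreover, for every real $r<R_\alpha$ and integer $T\ge1$ there are $\theta_1,\dots,\theta_T\in\Theta$ such that*
$$
\frac1T\sum_{i=1}^TD_\alpha(P_{\theta_i}\|Q)\ge r-\frac{n\ln(T+1)+n}{T}\qquad\text{for all }Q. \tag{8}
$$

Csiszár [8] proved the equality for finite $\Theta$ and $\alpha\in(0,\infty)$. Van Erven and Harremoës obtain the general case from Sion's theorem, after smoothing the divergence and verifying convexity and continuity. Mosonyi and Ogawa [9, Proposition A.1] give a short derivation for general divergences, which also quotes a minimax theorem. In both derivations the quoted theorem performs the exchange of supremum and infimum, which is the substance of (2). Nakiboğlu [10, Theorem 1] goes beyond finite sample spaces for $\alpha\in(0,\infty)$, as part of a theory of Augustin means and centers. We do not consider that extension.

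We construct the input distribution directly. The idea of proving a minimax identity by multiplicative weights is taken from Freund and Schapire [11]. The inductive step is the standard one for losses $\ell$ with $\mathrm e^{-\ell}$ concave, as in Kivinen and Warmuth [12] and Cover's universal portfolios [13]. Rényi divergence is such a loss at every order, because $\mathrm e^{-D_\alpha(P\|q)}$ is a power mean of $q/p$ with exponent $1-\alpha\le1$. Concavity of these means is a classical form of Minkowski's inequality [14], and we include its short proof.

**Lemma 3.** *For any $\alpha\in[0,\infty]$ and any $P$, the function $f(q)=\mathrm e^{-D_\alpha(P\|q)}$ is concave on $(0,\infty)^n$.*

*Proof:* The function $f$ is positive and finite, and $f(cq)=cf(q)$ for $c>0$ by (3). The set $K=\{q\in(0,\infty)^n\mid f(q)\ge1\}$ is convex. Indeed, for finite $\alpha$ it is given by $\int\varphi(q/p)\,\mathrm dP\ge0$ with $\varphi$ concave, and for $\alpha=\infty$ it is given by $q\ge p$.

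Now $(q+q')/(f(q)+f(q'))$ is a convex combination of the points $q/f(q)$ and $q'/f(q')$ of $K$. Hence $f(q+q')\ge f(q)+f(q')$, which together with homogeneity gives concavity. ∎

*Proof of Theorem 2:* An average is at most a supremum, so $C_\alpha\le R_\alpha$. The reverse inequality follows from (8) by taking $\pi$ to be the empirical distribution of $\theta_1,\dots,\theta_T$, and letting $T\to\infty$ and $r\uparrow R_\alpha$. So it suffices to prove (8).

Let $G$ be the set of distributions whose probabilities are all positive integer multiples of $1/(T+n)$. Each multiplier is at most $T+1$, so $|G|\le(T+1)^n$. Given $\theta_1,\dots,\theta_j$, starting with $j=0$, define for $S\in G$
$$
w_j(S)=\exp\Big(-\sum_{i=1}^jD_\alpha(P_{\theta_i}\|S)\Big),
$$
and put
$$
W_j=\sum_{S\in G}w_j(S),\qquad Q_j=\frac1{W_j}\sum_{S\in G}w_j(S)\,S.
$$
All weights are positive, because the members of $G$ have full support. Since $r<R_\alpha$, we can choose $\theta_{j+1}$ with $D_\alpha(P_{\theta_{j+1}}\|Q_j)\ge r$. By Lemma 3,
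$$
W_{j+1}=\sum_{S\in G}w_j(S)\,\mathrm e^{-D_\alpha(P_{\theta_{j+1}}\|S)}
\le W_j\,\mathrm e^{-D_\alpha(P_{\theta_{j+1}}\|Q_j)}\le W_j\,\mathrm e^{-r}.
$$
As $W_0=|G|$, it follows that $w_T(S)\le W_T\le(T+1)^n\mathrm e^{-Tr}$. In other words,
$$
\sum_{i=1}^TD_\alpha(P_{\theta_i}\|S)\ge Tr-n\ln(T+1)\qquad\text{for all }S\in G. \tag{9}
$$

Finally, let $Q$ be any distribution. The positive integers $\lfloor Tq(x)\rfloor+1$ have sum at most $T+n$. Increase one of them until the sum equals $T+n$, and divide by $T+n$. This gives an $S\in G$ with $s\ge\frac T{T+n}\,q$. By (3), for every $\theta$,
$$
D_\alpha(P_\theta\|S)\le D_\alpha(P_\theta\|Q)+\ln\Big(1+\frac nT\Big)\le D_\alpha(P_\theta\|Q)+\frac nT.
$$
Substituting this into (9) proves (8). ∎

## V. Summary

We have proved the Pythagorean inequality and the capacity theorem of [3] at their full strength. For the former, the identity (7) replaces the calculation and justification of a derivative. For the latter, the inequality $W_{j+1}\le\mathrm e^{-r}W_j$ replaces the minimax theorem and the verification of its topological hypotheses. The second proof also gives the explicit bound (8), whose error term depends neither on the order nor on the family of distributions.
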